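\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lsh}{\underline{\partial}^{2}}
\begin{document}

\title{On Tilt Stability, Rotating $\mathcal{U}$--Spaces and the Dimension of Smooth Substructure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberhard, Luo and Liu showed that if the limiting subhessians of a prox-regular function at a tilt stable minimiser are bounded above on a fixed $m$-dimensional subspace, then a $C^{1,1}$ function supports it along an $m$-dimensional manifold. We show that when the subspace may depend on the subhessian, asymptotically half of this dimension survives. A H\"older manifold of $C^{1,1}$ support through the minimiser exists in every dimension $r<m/2$. For every $r\geq\frac12(\sqrt m+1)^2$ we construct a strongly convex example whose subdifferential has no continuous selection on any $r$-dimensional topological manifold through the minimiser.
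\end{abstract}

\section{Introduction}

Much of the theory of nonsmooth minimisation rests on manifolds along which the objective behaves like a smooth function. For partly smooth functions \cite{Lewis,LZ} such a manifold is part of the definition. In work on the $\U$-Lagrangian and the $\mathcal{VU}$ decomposition \cite{LOS,MS} it is usually derived from a special form of the function. Eberhard, Luo and Liu \cite{ELL} obtained one from tilt stability \cite{PR} and second order information alone. We ask how far their second order hypothesis can be relaxed. Throughout, $f:\R^n\to\R_\infty:=\R\cup\{+\infty\}$ is proper and lower semi-continuous, $\partial f$ is its limiting subdifferential and $\lsh f(x,z)$ is its set of limiting subhessians.

Suppose that $f$ is quadratically minorised, is prox-regular at $\bar x$ for $0$, and has a tilt stable local minimum there. The directions $h$ for which $\langle Qh,h\rangle$ is bounded above over $Q\in\lsh f(\bar x,0)$ form a subspace $\U^2$, the second order component of the $\U$-space. By \cite[Theorem 1]{ELL}, the localised Lagrangian associated with $\U^2$ is of class $C^{1,1}$. Composed with the projection onto $\U^2$, it minorises $f$ near $\bar x$ and equals $f$ along a Lipschitz graph over $\U^2$. In view of \cite[Proposition 15]{ELL}, the hypothesis $\dim\U^2\geq m$ can be written as
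\begin{equation}\label{fixed}
\inf_{\dim \mathcal W=m}\ \sup_{Q\in\lsh f(\bar x,0)}\ \max_{h\in \mathcal W,\,\|h\|=1}\langle Qh,h\rangle<\infty ,
\end{equation}
where $\mathcal W$ runs over subspaces.

This condition is sensitive to rotation. A function may have just one direction of large curvature at each point, and still have $\U^2=\{0\}$ because that direction varies (Example \ref{ex:graph}). The natural remedy is to exchange the infimum and the supremum. Write $\lambda_1(Q)\leq\dots\leq\lambda_n(Q)$ for the eigenvalues of $Q$. By the Courant--Fischer formula the exchanged condition is
\begin{equation}\label{rot}
\sup\{\lambda_m(Q)\mid Q\in\lsh f(\bar x,0)\}<\infty .
\end{equation}
When (\ref{rot}) holds we say that $f$ has \emph{$m$ bounded curvatures} at $\bar x$.

To make our counterexample as strong as possible we ask very little of the manifold. A \emph{track} of $f$ is a subset $\M\subseteq\R^n$ which is a topological manifold without boundary, and on which $\partial f$ has a continuous selection. If a $C^1$ function $\varphi$ minorises $f$ near a manifold $\M$ and equals $f$ on $\M$, then $\nabla\varphi$ is such a selection. So the manifold of \cite{ELL} is a track. (For manifolds this rough, agreement of values alone would say little, since $f$ is constant on its level surfaces.) Our main result is the following.

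\begin{theorem}\label{thm:1}
Let $k,r\in\{1,\dots,n-1\}$ satisfy
\begin{equation}\label{dims}
(k+1)(2r-n-1)>n .
\end{equation}
Then for every $\eta>0$ there are a strongly convex $f:\R^n\to\R$, and a set $S\subseteq\R^n\setminus\{0\}$ of Lebesgue measure less than $\eta$, such that:
\begin{enumerate}
\item $\lambda_{n-k}(Q)\leq 3/2$ for all $x\in\R^n$, $z\in\partial f(x)$ and $Q\in\lsh f(x,z)$;
\item for every $z\notin S$ the minimiser of $f-\langle z,\cdot\rangle$ is $z$;
\item every track of $f$ of dimension at least $r$ is contained in $S$.
\end{enumerate}
In particular no such track passes through the tilt stable minimiser $0$.
\end{theorem}

Thus the failure persists for all tilts outside a set of small measure. Already for $k=1$, when all curvatures but one are bounded, every dimension $r$ with $(3n+2)/4<r<n$ can be excluded. Taking $k$ near $\sqrt n$ brings this down to about $n/2$. The next result shows that one cannot go essentially lower. It does not need prox-regularity.

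\begin{theorem}\label{thm:2}
Let $f:\R^n\to\R_\infty$ be proper and lower semi-continuous, with a tilt stable local minimum at $\bar x$ and $m$ bounded curvatures there. Let $1\leq r<m/2$ and $2r/m<\alpha<1$. Then there are $C>0$ and $\chi:[-1,1]^r\to\R^n$ with $\chi(0)=\bar x$ and
\[
C^{-1}\|a-b\|^\alpha\leq\|\chi(a)-\chi(b)\|\leq C\|a-b\|^\alpha\qquad\text{for all }a,b,
\]
and a convex $\varphi\in C^{1,1}(\R^n)$ with $\nabla\varphi(\bar x)=0$, such that $\varphi=f$ on the image of $\chi$ and $\varphi\leq f$ on a neighbourhood of this image.
\end{theorem}

\begin{corollary}\label{cor:3}
Let $d(m)$ be the largest $r$ such that, for every $n\geq m$, every proper lower semi-continuous function on $\R^n$ has an $r$-dimensional track through each tilt stable local minimiser at which it has $m$ bounded curvatures. Then
\[
\left\lfloor\frac{m-1}{2}\right\rfloor\leq d(m)<\frac{(\sqrt m+1)^2}{2},\qquad\text{and so}\quad \frac{d(m)}m\to\frac12 .
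\]
The same bounds hold if only finite strongly convex functions are admitted, or if $C^{1,1}$ support along the track is required.
\end{corollary}

So exchanging the two operations in (\ref{fixed}) costs, asymptotically, exactly half the dimension. It also costs the graph structure: under (\ref{rot}), even with $m=n-1$, there need be no track of positive dimension through $\bar x$ that is a Lipschitz graph (Example \ref{ex:graph}).

The earlier non-existence results known to us concern identifiable manifolds, which must capture all nearly critical points. Drusvyatskiy and Lewis \cite{DL2} give the example $\sqrt{x^4+y^2}$, and Wang, Ma and Fattahi \cite{WMF} give a criterion excluding $C^2$ identifiable manifolds for finite-max composite functions. Tracks are much more plentiful: in the first example the $x$-axis is one. Recent work relating tilt stability to the $\U$-Hessian \cite{Liu} assumes partial smoothness, as does \cite{LZ}. The closest relative of Theorem \ref{thm:1} comes from topology. Woodruff \cite{Wo} constructed a continuous map of $\R^3$ onto itself, whose fibres are points and tame arcs, taking no disc onto a disc. For us the corresponding map sends a tilt to its minimiser. It must be a Lipschitz gradient with convex fibres and a derivative of uniformly large rank, and Theorem \ref{thm:2} shows that these constraints matter. On the positive side, implicit function theorems for Lipschitz maps \cite{AS,HZ} give information on measurable pieces of the domain, whereas we need an entire disc through a prescribed point. The standard devices used in the proofs are credited where they appear.

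\section{Preliminaries}

We write $B_s(x)$ for the closed Euclidean ball, $B_s:=B_s(0)$, and $|E|$ for the Lebesgue measure of a set $E$. The indicator function of $E$ is $\delta_E$. The convex conjugate and the closed convex hull of a function $h$ are $h^*$ and $\operatorname{co}h$. Basic convex analysis is taken from \cite{RW}.

\begin{definition}[\cite{CIL,ELL,PR}]
Let $f$ be finite at $x$.
\begin{enumerate}
\item The set $\partial^{2,-}f(x,z)$ of subhessians consists of the matrices $\nabla^2\varphi(x)$, where $\varphi\in C^2(\R^n)$, $\nabla\varphi(x)=z$ and $f-\varphi$ has a local minimum at $x$.
\item The set $\lsh f(x,z)$ consists of all limits of matrices $Q_j\in\partial^{2,-}f(x_j,z_j)$ with $(x_j,f(x_j),z_j)\to(x,f(x),z)$.
\item We say $f$ has a tilt stable local minimum at $x$ if, for some $\varepsilon>0$, the mapping $z\mapsto\operatorname{argmin}_{B_\varepsilon(x)}\{f-\langle z,\cdot\rangle\}$ is single valued and Lipschitz near $0$, and sends $0$ to $x$.
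\end{enumerate}
\end{definition}

A finite strongly convex function is quadratically minorised and prox-regular, and its minimiser is tilt stable.

\subsection{Sums of absolute values}

Put $\|g\|_{C^2}:=\sup|g|+\sup\|\nabla g\|+\sup\|\nabla^2g\|$, using the operator norm. Our examples have the form
\begin{equation}\label{form}
f(x)=\tfrac12\|x\|^2+\sum_{g\in\G}|g(x)|,\qquad \G\subseteq C_c^\infty(\R^n)\text{ countable},\quad\sum_{g\in\G}\|g\|_{C^2}\leq\tfrac12 .
\end{equation}
Their directions of nonsmoothness are recorded by
\[
\V_\G(x):=\operatorname{span}\{\nabla g(x)\mid g\in\G,\ g(x)=0\}.
\]

\begin{lemma}\label{lem:sum}
Let $f$ be given by (\ref{form}).
\begin{enumerate}
\item The function $f$ is strongly convex, and $\nabla f(x)=x$ whenever $x$ lies in the support of no $g\in\G$.
\item If $g\in\G$ and $g(x)=0$, there is $\zeta$ with $\zeta+t\nabla g(x)\in\partial f(x)$ for all $|t|\leq1$.
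\item If $\dim\V_\G(x)\leq k<n$ for all $x$, then every limiting subhessian $Q$ of $f$ has $\lambda_{n-k}(Q)\leq3/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $|g|+\frac12\|g\|_{C^2}\|\cdot\|^2$ is a maximum of two convex functions, so $f-\frac14\|\cdot\|^2$ is convex. If $x$ lies in no support, each finite part of the sum vanishes near $x$, while the remainder has an arbitrarily small Lipschitz constant.

(2) By (1), $f-|g|$ is convex. Take $\zeta\in\partial(f-|g|)(x)$. As $|g|\geq tg$, we have $f(x+y)\geq f(x)+\langle\zeta+t\nabla g(x),y\rangle+o(\|y\|)$.

(3) It suffices to treat $Q=\nabla^2\varphi(x)$, where $f-\varphi$ has a local minimum at $x$. Subtracting $\|\cdot-x\|^4$ from $\varphi$ makes the minimum strict. The partial sums $f_j$ of (\ref{form}) converge uniformly, so $f_j-\varphi$ has local minimisers $x_j\to x$. Let $h\perp\V_\G(x_j)$ be a unit vector. For each $g\in\G$ either $g(x_j)\neq0$, or $g(x_j)=\langle\nabla g(x_j),h\rangle=0$. In both cases the symmetric second difference quotient of $|g|$ at $x_j$ in the direction $h$ tends to $\pm\langle\nabla^2g(x_j)h,h\rangle$. Hence
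\[
\langle\nabla^2\varphi(x_j)h,h\rangle\leq\lim_{t\to0}\frac{f_j(x_j+th)+f_j(x_j-th)-2f_j(x_j)}{t^2}\leq\frac32 .
\]
Thus $\lambda_{n-k}(\nabla^2\varphi(x_j))\leq3/2$, and we let $j\to\infty$.
\end{proof}

\section{A Primer on Linking}\label{sec:link}

We construct disjoint thin tubes so that every disc whose boundary leaves their union is linked with one of them. In each tube we then place kinks which no linked disc can pass while carrying a continuous subgradient.

In this section $k,r,n$ are as in Theorem \ref{thm:1} and $c:=n-r\geq1$. Condition (\ref{dims}) says that
\begin{equation}\label{dims2}
(k+1)(2c+1)<kn;\qquad\text{in particular }\ 2c+1<n\ \text{ and }\ c<r-1 .
\end{equation}
Let $D$ be the closed unit ball of $\R^r$. All homology and cohomology groups have coefficients in $\mathbb Z_2$, and cohomology is \v Cech cohomology. A closed manifold is smooth, compact and without boundary, but need not be connected. Let $Y\subseteq\R^n$ be a closed $c$-dimensional submanifold, and let $\chi:D\to\R^n$ be continuous with $\chi(\partial D)\cap Y=\emptyset$. We say $Y$ \emph{links} $\chi$ if their intersection number modulo $2$ is $1$. This property is preserved by uniformly small changes of $\chi$. We use three classical facts.

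\begin{enumerate}
\item[(T1)] (Alexander duality \cite[Section 6.2]{Sp}.) For compact $K\subseteq\R^n$ there is an isomorphism $H^{r-1}(K)\cong H_c(\R^n\setminus K)$, natural with respect to inclusions of compact sets. If $\chi$ is an embedding, then $Y$ links $\chi$ exactly when its class in $H_c(\R^n\setminus\chi(\partial D))\cong\mathbb Z_2$ is nonzero.
\item[(T2)] (Thom \cite{Th}, with Whitney's embedding theorem.) If $\Omega\subseteq\R^n$ is open and $2c<n$, every class in $H_c(\Omega)$ is represented by a closed submanifold of $\Omega$.
\item[(T3)] (Multijet transversality \cite[Section II.4]{GG}.) If $(k+1)d<kn$, every smooth map from a closed $d$-manifold to $\R^n$ is a uniform limit of smooth maps whose fibres have at most $k$ points.
\end{enumerate}

\begin{proposition}\label{prop:tubes}
Given $\eta>0$ there are pairwise disjoint compact sets $S_1,S_2,\ldots\subseteq\R^n\setminus\{0\}$ of total measure less than $\eta$, with the following properties. Each nonempty $S_j$ equals $Y_j+B_{\tau_j}$ for a closed $c$-dimensional submanifold $Y_j$ and some $\tau_j>0$. If $\chi:D\to\R^n$ is a topological embedding and $\chi(\partial D)\not\subseteq\bigcup_j S_j$, then for some $j$ the set $S_j$ is nonempty and disjoint from $\chi(\partial D)$, and $Y_j$ links $\chi$.
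\end{proposition}

\begin{proof}
Consider the pairs $(P,\mathfrak h)$, where $P$ is a finite union of closed cubes with rational vertices and $0\neq\mathfrak h\in H_c(\R^n\setminus P)$. By (T1) there are countably many. List them as $(P_j,\mathfrak h_j)$, $j\geq1$, and put $S_0:=\{0\}$. At step $j$ let
\[
\Omega_j:=\R^n\setminus(P_j\cup S_0\cup\dots\cup S_{j-1}).
\]
If $\mathfrak h_j$ is not in the image of $H_c(\Omega_j)$, put $S_j:=\emptyset$. Otherwise use (T2) to represent it by $Y_j\subseteq\Omega_j$. Choose $\tau_j\leq1/j$ so small that $S_j:=Y_j+B_{\tau_j}$ lies in $\Omega_j$, has measure less than $2^{-j}\eta$, and has a continuous nearest point projection onto $Y_j$.

Let $\chi$ be as in the statement and put $\Sigma:=\chi(\partial D)$. By Tietze's theorem, $\chi^{-1}|_\Sigma$ extends to a continuous $\pi:N\to\partial D$, where $N:=\{x\mid\operatorname{dist}(x,\Sigma)<2\delta\}$ for some $\delta>0$. Let $\omega\in H^{r-1}(N)$ be the pull-back of the generator, so that $\omega|_\Sigma\neq0$. We claim that there is a finite union of rational cubes $P$, with $\Sigma\subseteq P\subseteq\Sigma+B_\delta$, such that
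\begin{equation}\label{vanish}
\omega|_{P\cap S_i}=0\qquad\text{for all }i\geq0 .
\end{equation}
For $i>1/\delta$ any such $P$ will do. Indeed, moving points straight to their projections on $Y_i$ deforms $P\cap S_i$, within $N$, into $Y_i\cap N$, which is a manifold of dimension $c<r-1$. For each of the finitely many other $i$ we have $\Sigma\not\subseteq S_i$, so we may pick $u_i\in\partial D$ with $\chi(u_i)\notin S_i$. The compact set $S_i\cap\pi^{-1}(u_i)\cap(\Sigma+B_\delta)$ misses $\Sigma$, and we choose $P$ to miss all of these sets. Then $\pi$ maps $P\cap S_i$ into the contractible set $\partial D\setminus\{u_i\}$. This proves (\ref{vanish}).

Let $\mathfrak h$ be the class dual to $\omega|_P$, and let $j$ be the index of $(P,\mathfrak h)$. The union $T:=S_0\cup\dots\cup S_{j-1}$ is disjoint, so $\omega|_{P\cap T}=0$. By the Mayer--Vietoris sequence $\omega|_P$ extends to $P\cup T$. By (T1), $\mathfrak h$ is therefore in the image of $H_c(\Omega_j)$. So $S_j$ is nonempty and misses $P\supseteq\Sigma$. Finally, the class of $Y_j$ in $H_c(\R^n\setminus\Sigma)$ is dual to $\omega|_\Sigma\neq0$.
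\end{proof}

For a closed $c$-dimensional submanifold $Y\subseteq\R^n$ put $X:=Y\times \mathbb S^{c+1}$, where $\mathbb S^{c+1}$ is the unit sphere of $\R^{c+2}$. For $\xi=(y,\theta)\in X$ write $-\xi:=(y,-\theta)$. The words even and odd refer to this involution. We need the following result of Borsuk--Ulam type, which is proved in Appendix A.

\begin{proposition}\label{prop:BU}
Suppose $\tau>0$, $Y$ links $\gamma:D\to\R^n$, and $\gamma(\partial D)$ misses $Y+B_\tau$. Let $p:X\to\R^n$ be continuous with $\|p(y,\theta)-y\|\leq\tau$, and let $\phi:X\to\R$ be continuous and odd. Then there is $\xi$ with $\phi(\xi)=0$ such that both $p(\xi)$ and $p(-\xi)$ lie in $\gamma(D)$.
\end{proposition}

\subsection{Some Consequences for Subdifferentials}

To use Proposition \ref{prop:BU} we need kinks whose position is an even function on $X$ and whose normal is an odd function. The difficulty is to have at most $k$ independent normals at any one point.

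\begin{lemma}\label{lem:block}
Given $Y$ and $\tau>0$, there are a finite family $\G_Y\subseteq C_c^\infty(\R^n)$ with supports in $Y+B_\tau$, a continuous even map $e:X\to\R^n$ with $\|e(y,\theta)-y\|\leq\tau/2$, and continuous odd maps $\phi:X\to\R$ and $w:X\to\R^n$, such that:
\begin{enumerate}
\item $\dim\V_{\G_Y}(x)\leq k$ for all $x\in\R^n$;
\item if $\phi(\xi)=0$, then $w(\xi)\neq0$, and some $g\in\G_Y$ has $g(e(\xi))=0$ and $\nabla g(e(\xi))=a\,w(\xi)$ with $a\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (T3) and (\ref{dims2}) to the projection $Y\times\R P^{c+1}\to Y\subseteq\R^n$. This gives an even map $e$, within $\tau/2$ of the projection, each fibre of which consists of at most $k$ pairs $\pm\xi$.

We first attach a smooth function $\Phi_\xi$ on $\R^n$ to each $\xi\in X$. The fibre through a given $\xi$ is finite. So $\xi$ has an open neighbourhood $O$ whose boundary misses that fibre and whose closure misses the closure of $-O$. Choose $b\in C_c^\infty(\R^n)$ with $b(e(\xi))=1$ and with support disjoint from the compact set $e(\partial O)=e(\partial(-O))$. Let $s$ equal $1$ on $O$, $-1$ on $-O$, and $0$ elsewhere on $X$. Then $s\cdot(b\circ e)\neq0$ near $\xi$. By compactness there are finitely many such pairs $(s_l,b_l)$ such that the products $s_l\cdot(b_l\circ e)$ have no common zero. For real parameters $t_l$ put
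\[
\Phi_\xi:=\sum_l t_l\,s_l(\xi)\,b_l,\qquad\phi(\xi):=\Phi_\xi(e(\xi)),\qquad w(\xi):=\nabla\Phi_\xi(e(\xi)).
\]
Clearly $\Phi_{-\xi}=-\Phi_\xi$. For any $\xi$ and $l$, either $s_l$ is constant near $\xi$ or $b_l$ vanishes near $e(\xi)$. Hence there are open sets $O_\xi\ni\xi$ and $V_\xi\ni e(\xi)$ with
\begin{equation}\label{locconst}
\Phi_{\xi'}=\Phi_\xi\ \text{ on }V_\xi\qquad\text{for all }\xi'\in O_\xi .
\end{equation}
In particular the odd maps $\phi$ and $w$ are continuous.

For each of the finitely many vectors $\sigma$ with entries in $\{0,\pm1\}$, the map $(x,t)\mapsto\sum_lt_l\sigma_lb_l(x)$ is a submersion wherever some $\sigma_lb_l(x)\neq0$. By the parametric form of Sard's theorem we can fix $t$ so that, for every $\sigma$, zero is a regular value of $\sum_lt_l\sigma_lb_l$ on this open set of points $x$. Then $w(\xi)\neq0$ whenever $\phi(\xi)=0$.

Let $p\in e(X)$ have fibre $\{\pm\xi_1,\dots,\pm\xi_{k'}\}$, where $k'\leq k$. By compactness, $p$ has an open neighbourhood $W_p\subseteq\bigcap_iV_{\xi_i}$ with $e^{-1}(W_p)\subseteq\bigcup_i(O_{\xi_i}\cup-O_{\xi_i})$. By (\ref{locconst}), the functions $\Phi_\xi$ with $e(\xi)\in W_p$ have, up to sign, at most $k$ different restrictions to $W_p$. Choose $\rho\in(0,\tau/2)$ such that every ball $B_{2\rho}(e(\xi))$ lies in some $W_p$.

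For each $\xi$ take a smooth $a_\xi\geq0$, supported in $B_\rho(e(\xi))$, with $a_\xi(e(\xi))=2$. The open sets
\[
\{\xi'\in O_\xi\mid e(\xi')\in V_\xi,\ a_\xi(e(\xi'))>1\}
\]
cover $X$. Take a finite subcover, indexed by $\Xi\subseteq X$, and put $\G_Y:=\{a_\xi\Phi_\xi\mid\xi\in\Xi\}$. If $g=a_\xi\Phi_\xi$ vanishes at $x$, then
\begin{equation}\label{gradg}
\nabla g(x)=a_\xi(x)\nabla\Phi_\xi(x),
\end{equation}
because either $\Phi_\xi(x)=0$, or $a_\xi$ attains its minimum $0$ at $x$. Part 2 follows from (\ref{locconst}) and (\ref{gradg}).

For part 1, fix $x$ and consider those $\xi\in\Xi$ with $x\in\operatorname{supp}a_\xi$. The corresponding points $e(\xi)$, together with $x$, lie within $2\rho$ of any one of them, and hence in a single $W_p$. So the vectors (\ref{gradg}) lie on at most $k$ lines.
\end{proof}

\begin{proposition}\label{prop:obst}
Let $f$ be given by (\ref{form}), where $\G\supseteq\epsilon\G_Y$ for some $\epsilon>0$ and $\G_Y$ is as in Lemma \ref{lem:block}. If $Y$ links $\chi:D\to\R^n$ and $\chi(\partial D)$ misses $Y+B_\tau$, then $\partial f$ has no continuous selection on $\chi(D)$.
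\end{proposition}

\begin{proof}
For $\xi$ in the compact set $Z:=\phi^{-1}(0)$ put
\[
\Gamma(\xi):=\{\zeta\mid\zeta+\epsilon w(\xi)\in\partial f(e(\xi))\text{ and }\zeta-\epsilon w(\xi)\in\partial f(e(\xi))\}.
\]
This set is nonempty by Lemmas \ref{lem:sum} and \ref{lem:block}. The mapping $\Gamma$ is even and convex valued, has closed graph, and takes its values in some ball $B_M$.

We use Cellina's approximate selections \cite{Ce}. For each $j$, cover $Z$ by finitely many sets $O_l\cup-O_l$, where $O_l$ is the open ball in $X$ of radius $1/j$ about a point $\xi^l\in Z$. Take continuous even functions $\rho_l\geq0$, supported in these sets, whose sum is $1$ on $Z$ and at most $1$ on $X$. Put $\zeta_j:=\sum_l\rho_l\zeta^l$ with $\zeta^l\in\Gamma(\xi^l)$. Then $\zeta_j:X\to B_M$ is continuous and even. Since $\Gamma$ is upper semi-continuous with compact convex values, whenever $Z\ni\xi_j\to\xi$ all cluster points of $\zeta_j(\xi_j)$ lie in $\Gamma(\xi)$.

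Suppose $z$ is a continuous selection of $\partial f$ on $\chi(D)$. For a small $\lambda>0$, independent of $j$, the maps
\[
\gamma:=\chi+\lambda\,z\circ\chi,\qquad p_j:=e+\lambda(\zeta_j+\epsilon w)
\]
satisfy the hypotheses of Proposition \ref{prop:BU}. So there are $\xi_j\in Z$ with $p_j(\pm\xi_j)\in\gamma(D)$. Passing to a subsequence we obtain $\xi\in Z$, $\zeta\in\Gamma(\xi)$ and $x_\pm\in\chi(D)$ with
\[
x_\pm+\lambda z(x_\pm)=e(\xi)+\lambda(\zeta\pm\epsilon w(\xi)).
\]
Monotonicity of $\partial f$ gives
\[
0\leq\lambda\langle x_\pm-e(\xi),\,z(x_\pm)-(\zeta\pm\epsilon w(\xi))\rangle=-\|x_\pm-e(\xi)\|^2 .
\]
Hence $x_+=x_-=e(\xi)$, and $z(e(\xi))=\zeta\pm\epsilon w(\xi)$ for both signs. This contradicts $w(\xi)\neq0$.
\end{proof}

\section{The localised tilt mapping}\label{sec:tilt}

In this section $f,m,r,\alpha$ are as in Theorem \ref{thm:2}, so $m\geq3$, and we take $\bar x=0$. As in \cite{DL1,ELL} we pass to the conjugate of $h:=f+\delta_{B_\varepsilon}$, with $\varepsilon$ taken from the definition of tilt stability. Let $G(z)$ be the minimiser of $h-\langle z,\cdot\rangle$. There are $R,L>0$ such that, on a neighbourhood of $B_R$, the map $G$ is $L$-Lipschitz with values in $\operatorname{int}B_\varepsilon$. It is a continuous selection of $\partial h^*$, so on this neighbourhood
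\begin{equation}\label{conj}
G=\nabla h^*,\qquad f(G(z))=\langle G(z),z\rangle-h^*(z),\qquad G(0)=0 .
\end{equation}
The letter $C$ denotes constants which may change from line to line. Condition (\ref{rot}) enters only through the next lemma.

\begin{lemma}\label{lem:meas}
After reducing $R$, the following hold for all balls $B\subseteq B_R$ of radius $s>0$, all $x\in\R^n$ and all $t>0$. First,
\begin{equation}\label{small}
|\{z\in B\mid\|G(z)-x\|\leq t\}|\leq C\,(t/s)^m\,|B| .
\end{equation}
Second, for each $\beta\in(0,m)$ there is $C$ such that, for all $z_0\in B$,
\begin{equation}\label{avg}
\frac1{|B|}\int_B\frac{dz}{(t+\|G(z)-x\|)^{\beta}}\leq\frac{C}{(t+s+\|G(z_0)-x\|)^{\beta}} .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\mu>0$ so that $1/(2\mu)$ exceeds the supremum in (\ref{rot}). Let $G$ be differentiable at $z$. Its derivative $A$ is symmetric and positive semi-definite, and for small $p$
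\[
h^*(z+p)\leq h^*(z)+\langle G(z),p\rangle+\tfrac12\langle(A+\mu I)p,p\rangle .
\]
Put $Q:=(A+\mu I)^{-1}$. For small $y$, Fenchel's inequality and (\ref{conj}) give
\[
f(G(z)+y)\geq\langle G(z)+y,z+Qy\rangle-h^*(z+Qy)\geq f(G(z))+\langle z,y\rangle+\tfrac12\langle Qy,y\rangle .
\]
So $Q\in\partial^{2,-}f(G(z),z)$, and $\|Q\|\leq1/\mu$. If fewer than $m$ eigenvalues of $A$ are at least $\mu$, then $\lambda_m(Q)\geq1/(2\mu)$. This cannot happen along a sequence $z\to0$. Indeed $f(G(z))\to f(0)$ by (\ref{conj}), so a cluster point of the matrices $Q$ would lie in $\lsh f(0,0)$ and contradict the choice of $\mu$. We reduce $R$ so that it does not happen in $B_R$.

For (\ref{small}) we may assume $\eta:=t/s\leq1$. The Lipschitz map $G+\eta I$ is injective because $G$ is monotone, and its Jacobian is at least $\mu^m\eta^{n-m}$ almost everywhere. It sends the set in (\ref{small}) into a ball of radius $2\eta s$. By the area formula that set has measure at most $2^n\mu^{-m}\eta^m|B|$.

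For (\ref{avg}) put $T:=t+\|G(z_0)-x\|$. If $T\geq4Ls$, then $t+\|G(z)-x\|\geq T/2\geq(T+s)/C$ on $B$. If $T<4Ls$, then $T+s\leq Cs$, while (\ref{small}) and $\beta<m$ show that the mean of $\|G-x\|^{-\beta}$ over $B$ is at most $Cs^{-\beta}$.
\end{proof}

The following curve will anchor the construction at the origin.

\begin{lemma}\label{lem:curve}
There are $\eta_0>0$ and a Lipschitz curve $p:[0,1]\to B_{R/6}$ with $p(0)=0$ and $\|G(p(t))\|\geq\eta_0t$ for all $t$.
\end{lemma}

\begin{proof}
Let $s_j:=2^{-j}R/6$ and let $K$ be a large integer. Choose $z\in B_{s_j}$ and $z'\in B_{s_{j+1}}$ independently and uniformly. Call the pair \emph{good} if $\|G\|\geq s_j/K$ on the segment $[z,z']$. If it is not good, then $\|G\|\leq(1+L)s_j/K$ at one of the points $(1-i/K)z+(i/K)z'$, $0\leq i\leq K$. Conditionally on the endpoint with the smaller coefficient, each of these points is uniform on a ball of radius at least $s_j/4$. By (\ref{small}) the pair fails to be good with probability at most $C(K+1)K^{-m}$. Fix $K$ so that this is less than $1/4$.

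Call $z$ \emph{good at level $j$} if, given $z$, the pair is good with probability greater than $1/2$. By Markov's inequality such points fill more than half of $B_{s_j}$, for every $j$. We can therefore choose inductively points $z_j$, good at level $j$, such that every pair $(z_j,z_{j+1})$ is good. Put $p(0):=0$ and $p(2^{-j}):=z_j$, and interpolate affinely. Then $p$ is $R$-Lipschitz, and we may take $\eta_0=R/(6K)$.
\end{proof}

\subsection{Discs on which the tilt mapping is bi-Lipschitz}

Let $J:=[-1,1]^r$, and write $|a|$ for the maximum norm of $a\in\R^r$. We build a map on $J$ from bumps at all scales, as in the snowflake embeddings of Assouad \cite{As} and of Naor and Neiman \cite{NN}. Here the lower bound has to survive composition with the nonlinear map $G$. We achieve this by minimising an energy at each scale, and we localise the resulting estimate by Widman's hole filling device \cite{Wi}.

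\begin{proposition}\label{prop:disc}
There is $\gamma:J\to B_{R/3}$ with $\gamma(0)=0$ such that, for all $a,b\in J$,
\[
\|\gamma(a)-\gamma(b)\|\leq C|a-b|^\alpha\qquad\text{and}\qquad\|G(\gamma(a))-G(\gamma(b))\|\geq C^{-1}|a-b|^\alpha .
\]
\end{proposition}

\begin{proof}
Since $\alpha m>2r$, we can fix $\beta<m$ and $\vartheta>0$ with $\kappa:=\alpha\beta-2r-\vartheta>0$. Let $\ell_j:=N^{-j}$, where the integer $N\geq2$ will be chosen in Step 3. Until then no constant depends on $N$ or $j$.

\emph{Step 1: the admissible maps.} Let $\Lambda_j:=\{q\in\ell_j\mathbb Z^r\cap J\mid|q|\geq3\ell_j\}$, and for $q\in\Lambda_j$ put
\[
\psi_{j,q}(a):=\min\{1,\max\{0,2-|a-q|/\ell_j\}\}.
\]
These functions vanish at $0$, and for each $j$ at most $4^r$ of them are nonzero at any point. If $a\in J$ and $|a|\geq4\ell_j$, then $\psi_{j,q}(a)=1$ for some $q\in\Lambda_j$ with $|a-q|\leq\ell_j$. With $p$ from Lemma \ref{lem:curve}, define
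\[
\gamma_0(a):=p(|a|^\alpha),\qquad\gamma_{j+1}:=\gamma_j+\sigma\ell_j^\alpha\sum_{q\in\Lambda_j}\psi_{j,q}\,v_{j,q},
\]
where the vectors $v_{j,q}\in B_1$ are still to be chosen. We have
\[
\sum_j\ell_j^\alpha\min\{1,|a-b|/\ell_j\}\leq C|a-b|^\alpha ,
\]
so $\gamma_j-\gamma_0$ has $\alpha$-H\"older constant at most $C\sigma$. It also vanishes at $0$. Fix $\sigma>0$ so small that, whatever vectors are chosen, each $\gamma_j$ maps $J$ into $B_{R/3}$ and
\begin{equation}\label{adm}
\gamma_j(0)=0,\qquad\|\gamma_j(a)-\gamma_j(b)\|\leq C|a-b|^\alpha,\qquad\|G(\gamma_j(a))\|\geq\tfrac12\eta_0|a|^\alpha .
\end{equation}
Put $d_j(a,b):=\|G(\gamma_j(a))-G(\gamma_j(b))\|$ and
\[
W_j(a,b):=\frac{|a-b|^\vartheta}{(\ell_j^\alpha+d_j(a,b))^\beta},\qquad
U_j:=\sup_{a_0\in J}\int_{\{a\in J:\,|a-a_0|\leq\ell_j\}}\int_JW_j(a,b)\,db\,da .
\]

\emph{Step 2: one scale.} Given $\gamma_j$, we show that $v=(v_{j,q})_{q\in\Lambda_j}$ can be chosen so that
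\begin{equation}\label{rec}
U_{j+1}\leq C_1U_j+CN^{\alpha\beta}\ell_j^{-\kappa}.
\end{equation}
Write $\ell:=\ell_j$, regard $W_{j+1}$ as a function of $v$, and let
\[
\Pi:=\{(a,b)\in J\times J\mid\min\{|a|,|b|,|a-b|\}\geq4\ell\}.
\]
For $T\subseteq\Lambda_j$ let $E_T$ denote the average over independent uniform $v_{j,q}\in B_1$, $q\in T$, with the other vectors held fixed.

Let $(a,b)\in\Pi$. No bump is nonzero at both $a$ and $b$. If $\psi_{j,q}(a)\neq0$ and $v_{j,q}$ ranges over $B_1$, then $\gamma_{j+1}(b)$ stays fixed while $\gamma_{j+1}(a)$ ranges uniformly over a ball of radius $\sigma\ell^\alpha\psi_{j,q}(a)$. The same holds with $a$ and $b$ interchanged. So (\ref{avg}) gives $E_{\{q\}}W_{j+1}(a,b)\leq CW_{j+1}(a,b)$ at every $v$. As $W_{j+1}(a,b)$ depends on at most $2\cdot4^r$ of the vectors, iteration gives
\begin{equation}\label{E1}
E_TW_{j+1}(a,b)\leq CW_{j+1}(a,b)\qquad\text{for every }T .
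\end{equation}
When $\psi_{j,q}$ equals $1$ at $a$ or at $b$, the ball has radius $\sigma\ell^\alpha$. Since $|d_{j+1}-d_j|\leq C\ell^\alpha$, inequality (\ref{avg}) then gives $E_{\{q\}}W_{j+1}(a,b)\leq CW_j(a,b)$. The right side does not depend on $v$, so
\begin{equation}\label{E2}
E_TW_{j+1}(a,b)\leq CW_j(a,b)\qquad\text{if $T$ contains such a }q .
\end{equation}

Now choose $v$ to minimise the continuous function $\int_\Pi W_{j+1}$ over the compact set $(B_1)^{\Lambda_j}$. Fix $a_0\in J$, and for $i\geq0$ put
\begin{align*}
A_i&:=\{a\in J\mid|a-a_0|\leq(3i+1)\ell\},&T_i&:=\{q\in\Lambda_j\mid|q-a_0|\leq(3i+2)\ell\},\\
\Pi_i&:=\{(a,b)\in\Pi\mid a\in A_i\text{ or }b\in A_i\},&F_i&:=\int_{\Pi_i}W_{j+1}.
\end{align*}
The vectors indexed by $T_i$ do not affect $W_{j+1}$ on $\Pi\setminus\Pi_{i+1}$. So minimality gives $F_{i+1}\leq\int_{\Pi_{i+1}}E_{T_i}W_{j+1}$. Apply (\ref{E2}) on $\Pi_i$ and (\ref{E1}) on $\Pi_{i+1}\setminus\Pi_i$. As $A_i$ is covered by $C(i+1)^r$ cubes of radius $\ell$ centred in $J$, there is $C_0>1$ with
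\[
F_{i+1}\leq C_0(i+1)^rU_j+C_0(F_{i+1}-F_i).
\]
That is, $F_i\leq(1-C_0^{-1})F_{i+1}+(i+1)^rU_j$. The sequence $F_i$ is bounded, and hence
\[
F_0\leq U_j\sum_{i\geq0}(1-C_0^{-1})^i(i+1)^r=:C_1U_j .
\]

For $(a,b)\notin\Pi$ we have $(\ell+|a-b|)^\alpha\leq C(\ell^\alpha+d_{j+1}(a,b))$. This is clear if $|a-b|<4\ell$. If, say, $|a|<4\ell$, it follows from (\ref{adm}), which gives $|b|^\alpha\leq C\|G(\gamma_{j+1}(b))\|\leq C(d_{j+1}(a,b)+\ell^\alpha)$. Therefore
\[
\int_{(A_0\times J)\setminus\Pi}W_{j+1}\leq CN^{\alpha\beta}\ell^r\int_{\R^r}(\ell+|b|)^{\vartheta-\alpha\beta}\,db\leq CN^{\alpha\beta}\ell^{-\kappa}.
\]
Adding the last two estimates proves (\ref{rec}).

\emph{Step 3: the limit.} Fix $N$ with $N^\kappa\geq2C_1$, and allow constants to depend on it from now on. By (\ref{rec}), $\ell_{j+1}^\kappa U_{j+1}\leq\frac12\ell_j^\kappa U_j+C$. Since $U_0<\infty$, the sequence $\ell_j^\kappa U_j$ is bounded. The limit $\gamma:=\lim\gamma_j$ satisfies (\ref{adm}), and $\|\gamma-\gamma_j\|\leq C\ell_j^\alpha$. Put $d(a,b):=\|G(\gamma(a))-G(\gamma(b))\|$.

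Suppose $d(a,b)\leq\ell_j^\alpha$ and $|a-b|\geq4\ell_j$. For $a',b'\in J$ within $\ell_j$ of $a,b$ respectively, we have $d_j(a',b')\leq C\ell_j^\alpha$ and $|a'-b'|\geq|a-b|/2$. These pairs have measure at least $\ell_j^{2r}$, so
\[
\ell_j^\kappa U_j\geq C^{-1}(|a-b|/\ell_j)^\vartheta .
\]
Hence there is $K\geq4$ such that $d(a,b)\leq\ell_j^\alpha$ always implies $|a-b|\leq K\ell_j$. Given $a\neq b$, take the least $j$ with $K\ell_j<|a-b|$. Then $j\geq1$, and $d(a,b)>\ell_j^\alpha\geq(KN)^{-\alpha}|a-b|^\alpha$.
\end{proof}

\section{The Main Results}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Take the sets $S_j$ of Proposition \ref{prop:tubes} and let $S$ be their union. For each nonempty $S_j=Y_j+B_{\tau_j}$ take the family $\G_{Y_j}$ of Lemma \ref{lem:block}. Choose $\epsilon_j>0$ so small that $\G:=\bigcup_j\epsilon_j\G_{Y_j}$ satisfies the bound in (\ref{form}), and let $f$ be the resulting function. The sets $S_j$ are disjoint, so $\dim\V_\G(x)\leq k$ everywhere. Strong convexity and parts 1 and 2 now follow from Lemma \ref{lem:sum}.

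Suppose that a track $\M$ of dimension at least $r$ contains a point $x\notin S$. Using a chart, choose an embedding $\chi:D\to\M$ with $x\in\chi(\partial D)$. By Proposition \ref{prop:tubes} some $Y_j$ links $\chi$, with $S_j$ disjoint from $\chi(\partial D)$. By Proposition \ref{prop:obst}, $\partial f$ has no continuous selection on $\chi(D)$. This is a contradiction.
\end{proof}

It remains to turn Proposition \ref{prop:disc} into a supporting function. We use a convex envelope, a familiar tool in $C^{1,1}$ extension problems \cite{ALM}.
\medskip

\begin{proof}[Proof of Theorem \ref{thm:2}]
In the notation of Section \ref{sec:tilt}, put $\chi:=G\circ\gamma$ and $\Gamma:=\gamma(J)\subseteq B_{R/3}$. Proposition \ref{prop:disc} gives the two-sided estimate for $\chi$. It also gives $\eta>0$ with $\|G(z)-G(z')\|\geq\eta\|z-z'\|$ for $z,z'\in\Gamma$.

For any $z,z'\in B_{R/3}$ the point $z'':=z'-(G(z')-G(z))/L$ lies in $B_R$, and
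\[
h^*(z)+\langle G(z),z''-z\rangle\leq h^*(z'')\leq h^*(z')+\langle G(z'),z''-z'\rangle+\tfrac L2\|z''-z'\|^2 .
\]
Rearranging gives the standard inequality
\[
h^*(z')-h^*(z)-\langle G(z),z'-z\rangle\geq\tfrac1{2L}\|G(z')-G(z)\|^2 .
\]
Put $\nu:=\eta^2/L$. For a convex combination $z=\sum_it_iz_i$ of points of $\Gamma$ we obtain
\begin{align*}
\sum_it_ih^*(z_i)-h^*(z)&\geq\frac1{2L}\sum_it_i\|G(z_i)-G(z)\|^2\geq\frac1{4L}\sum_{i,l}t_it_l\|G(z_i)-G(z_l)\|^2\\
&\geq\frac\nu4\sum_{i,l}t_it_l\|z_i-z_l\|^2=\frac\nu2\Big(\sum_it_i\|z_i\|^2-\|z\|^2\Big).
\end{align*}
Hence the proper, closed, strongly convex function
\[
\Psi:=\operatorname{co}\left(h^*-\tfrac\nu2\|\cdot\|^2+\delta_\Gamma\right)+\tfrac\nu2\|\cdot\|^2
\]
satisfies $\Psi\geq h^*$, with equality on $\Gamma$. Its conjugate $\varphi:=\Psi^*$ is convex and of class $C^{1,1}$ on $\R^n$, and $\varphi\leq h^{**}\leq f$ on $B_\varepsilon$. For $z\in\Gamma$ we have $G(z)\in\operatorname{int}B_\varepsilon$ and, by (\ref{conj}),
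\[
\varphi(G(z))\geq\langle G(z),z\rangle-\Psi(z)=f(G(z)).
\]
So equality holds, and $\nabla\varphi(G(z))=z$. In particular $\nabla\varphi(0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3}]
The lower bound is trivial for $m\leq2$. For $m\geq3$, Theorem \ref{thm:2} supplies the track $\chi((-1,1)^r)$ with $r=\lfloor(m-1)/2\rfloor$.

Let $r\geq\frac12(\sqrt m+1)^2$ be an integer. If $r>m$, then $\|\cdot\|^2$ on $\R^m$ has no $r$-dimensional track. If $r\leq m$, put $t:=2r-m-1$. Then $2\sqrt m\leq t\leq m-1$, which forces $m\geq6$ and $t\geq5$. Let $k:=\lfloor t/2\rfloor-1\geq1$ and $n:=m+k$. Then $k,r<n$ and
\[
(k+1)(2r-n-1)=\lfloor t/2\rfloor\,(\lceil t/2\rceil+1)=\lfloor t^2/4\rfloor+k+1\geq m+k+1>n .
\]
Theorem \ref{thm:1} gives a strongly convex function with $n-k=m$ bounded curvatures and no $r$-dimensional track through its minimiser.
\end{proof}

The next example shows that the manifolds in Theorem \ref{thm:2} cannot be replaced by Lipschitz graphs, or therefore by $C^1$ submanifolds, in any positive dimension.

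\begin{example}\label{ex:graph}
For every $n\geq2$ there is a strongly convex $f:\R^n\to\R$, minimised at $0$, with $n-1$ bounded curvatures and $\U^2=\{0\}$, such that no track of positive dimension through $0$ is a Lipschitz graph over an open subset of a subspace.
\end{example}

Let $(e_j)$ be a dense sequence in the unit sphere, and let $t_j>0$ satisfy $(j+2)t_{j+1}\leq t_j/2$. The shells $\{t_j/2<\|x\|<(j+1)t_j\}$ are disjoint, and the $j$th contains
\[
D_j:=\{x\mid\langle x,e_j\rangle=t_j,\ \|x\|\leq jt_j\}.
\]
Let $g_j$ be smooth, supported in that shell, and equal to $\epsilon_j(\langle\cdot,e_j\rangle-t_j)$ near $D_j$. For small $\epsilon_j>0$ we can arrange that (\ref{form}) holds, and Lemma \ref{lem:sum} applies with $k=1$. For every $T>0$ the matrix $Te_je_j^{\top}$ lies in $\partial^{2,-}f(t_je_j,t_je_j)$. Passing to limits gives $\U^2=\{0\}$.

A Lipschitz graph through $0$ contains a $K$-Lipschitz arc $\chi:[0,\delta]\to\R^n$ with $\chi(0)=0$ and $\langle\chi(t),e\rangle=t$, for some $K$ and some unit vector $e$. Choose $j\geq2K$ with $2t_j<\delta$ and $\|e_j-e\|\leq1/(2K)$. Then $\langle\chi(t),e_j\rangle$ increases at rate at least $1/2$. It therefore passes through the value $t_j$ at a time $t\leq2t_j$, and $\chi(t)\in D_j$. At that time $\nabla f\circ\chi$ jumps by $2\epsilon_je_j$, so the graph is not a track.

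\begin{remark}
In Theorem \ref{thm:1} the first order $\U$-space has dimension at least $n-k$ at every point. Indeed, at a relative interior subgradient of a convex function, every positive multiple of the projection onto $\V$ is a subhessian, so part 1 forces $\dim\V\leq k$. Thus $\dim\U^2$ in \cite[Theorem 1]{ELL} cannot be replaced by the least dimension of the nearby $\U$-spaces either.

The example is differentiable at its minimiser, but this is inessential. The function $F(x,t):=f(x)+|t|+t^2$ has $\partial F(0,0)=\{0\}\times[-1,1]$ and still has $n-k$ bounded curvatures. A track of $F$ through the origin, whose selection vanishes there, lies locally in $\{t=0\}$. It therefore has dimension less than $r$.
\end{remark}

Two questions remain open. Corollary \ref{cor:3} determines $d(m)$ only to within about $\sqrt m$. This term comes from the multiple points of the map $e$ in Lemma \ref{lem:block}, and we do not know whether $d(m)-m/2$ is bounded. We also do not know whether Theorem \ref{thm:2} holds with $\alpha=1$, since Example \ref{ex:graph} excludes Lipschitz graphs but not bi-Lipschitz images of a cube.

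\section{Appendix A}

We prove Proposition \ref{prop:BU} by counting zeros modulo $2$, following the geometric proof of the Borsuk--Ulam theorem in \cite[Section 2.2]{Ma}.
\medskip

\begin{proof}[Proof of Proposition \ref{prop:BU}]
The compact manifold with corners $X\times D\times D$ has dimension $2c+1+2r=2n+1$. It carries the free involution $(\xi,u,u')\mapsto(-\xi,u',u)$. We seek a zero of
\[
F(\xi,u,u'):=\big(\phi(\xi),\ p(\xi)-\gamma(u),\ p(-\xi)-\gamma(u')\big)\in\R\times\R^n\times\R^n .
\]
This map is equivariant when the target carries the linear involution $(t,x,x')\mapsto(-t,x',x)$. So it defines a section of a vector bundle of rank $2n+1$ over the quotient. There are no zeros on the boundary, since $p$ takes its values in $Y+B_\tau$. The number modulo $2$ of zeros of a transverse section is invariant under homotopies with no zeros on the boundary. It therefore suffices to deform the section to one with an odd number of zeros, all nondegenerate.

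First perturb $\gamma$ slightly, keeping $\gamma(\partial D)$ off $Y+B_\tau$, so that it is smooth and transverse to $Y$. Then $\gamma^{-1}(Y)=\{u_1,\dots,u_N\}$ with $N$ odd. As $c\geq1$, small translations of $\gamma$ near the $u_i$ make the points $y_i:=\gamma(u_i)$ distinct. By transversality, the map $(y,u)\mapsto\gamma(u)-y$ from $Y\times D$ to $\R^n$ has a smooth local inverse $v\mapsto(\hat y_i(v),\hat u_i(v))$ taking $0$ to $(y_i,u_i)$. The derivative $\hat y_i'(0)$ maps onto the tangent space $T_{y_i}Y$. Choose a linear map $\Theta:\R^{c+1}\to\R^n$ such that every $\hat y_i'(0)\Theta$ is onto; a generic one will do.

Write $\theta=(\theta_0,\theta')\in\R\times\R^{c+1}$. Deform $\phi$ linearly to $\theta_0$, and $p$ linearly to $y+\delta\Theta\theta'$, where $0<\delta\|\Theta\|\leq\tau$. The hypotheses on $\phi$ and $p$ hold throughout, so no zero reaches the boundary. With $v:=\delta\Theta\theta'$, the final equations are
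\[
\theta_0=0,\qquad\gamma(u)-y=v,\qquad\gamma(u')-y=-v .
\]
For small $\delta$, compactness forces $(y,u)=(\hat y_i(v),\hat u_i(v))$ and $(y,u')=(\hat y_l(-v),\hat u_l(-v))$ for some $i$ and $l$. Since the points $y_i$ are distinct, $i=l$. Eliminating $\theta_0,y,u,u'$ in this way leaves, in a chart of $Y$ at $y_i$, the equation
\[
\frac{\hat y_i(\delta\Theta\theta')-\hat y_i(-\delta\Theta\theta')}{2\delta}=0,\qquad\theta'\in\mathbb S^c .
\]
The same elimination applied to the linearised system shows that nondegenerate solutions of this equation give nondegenerate zeros of $F$. As $\delta\to0$ the left side converges in $C^1(\mathbb S^c)$ to $\hat y_i'(0)\Theta\theta'$. A linear surjection $\R^{c+1}\to\R^c$ has exactly two zeros on $\mathbb S^c$, and both are nondegenerate. So for small $\delta$ our equation has exactly two solutions. They are nondegenerate, and antipodal because the equation is odd. Each $i$ thus contributes exactly one zero to the quotient, and the total $N$ is odd.
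\end{proof}

\end{document}
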